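# OPTIMAL SCALING BEYOND ABSOLUTE CONTINUITY: THE pCN ALGORITHM FOR THE WEAKLY COUPLED $\Phi^4_3$ MEASURE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Durmus, Roberts, Vilmart and Zygalakis [DRVZ17] sum up the promise of function space MCMC methods:

> "Assuming that the target measure has a density w.r.t. a Gaussian measure on a Hilbert space, these algorithms are defined in infinite dimension and avoid completely the dependence on the dimension $d$ faced by standard MCMC algorithms."

The Hilbert space diffusion limits described in Thiéry's report [Thi] rest on the same assumption. It fails for a basic model of lattice field theory: the $\Phi^4_3$ measure is singular with respect to its Gaussian reference measure [BG21]. We determine what the standard function space sampler, the preconditioned Crank–Nicolson (pCN) algorithm, does on this target.

We work on the unit torus with a small fixed coupling constant, on dyadic lattices of $d=N^3$ sites, and start the chain at stationarity. Theorem 4.2 then shows the following.

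- The critical proposal variance is of order $d^{-1/3}$. On this scale the optimal acceptance probability is $0.234$.
- The chain moves on the time scale $d^{1/3}\log d$. This is longer, by a logarithm, than its squared jumping distance predicts.
- On that time scale the whole chain converges to the parabolic stochastic quantization equation
$$d\Phi=\big(\Delta\Phi-\Phi-\lambda\Phi^3+\infty\cdot\Phi\big)\,dt+\sqrt2\,dB,\tag{1.1}$$
where $dB/dt$ is space-time white noise.

The preconditioner has thus disappeared from the limit. The proposals contain neither a heat flow nor white noise, and both are produced by the interaction between scales. To our knowledge this is the first optimal scaling theorem whose limit is a singular SPDE.

**1.1. Notations.** Let $N$ be a power of $2$ and $\Lambda=(N^{-1}\mathbb Z/\mathbb Z)^3$. For $f\in\mathbb R^\Lambda$ we write $\int f=N^{-3}\sum_xf(x)$. The associated inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $|\cdot|_\infty$ is the supremum norm. The symbol $\nabla$ always denotes the gradient on the Euclidean space $(\mathbb R^\Lambda,\langle\cdot,\cdot\rangle)$. With $\Delta$ the nearest neighbour Laplacian of mesh $1/N$, put
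$$A=1-\Delta,\qquad C=A^{-1},\qquad p_t=e^{-tA},\qquad |f|_s=|A^{s/2}f|.$$
For random scalars or fields, $\|F\|^2=\mathbb E|F|^2$ and $\|F\|_s^2=\mathbb E|F|_s^2$. Constants in $\lesssim$ and $\asymp$ do not depend on $N$, and limits are taken as $N\to\infty$.

## 2. The pCN algorithm, a brief review

Let $\pi_0=\mathrm N(0,C)$ and $\pi(d\phi)\propto e^{-\Psi(\phi)}\pi_0(d\phi)$. Fix a step size $\beta\in(0,1]$ and put $\rho=\sqrt{1-\beta^2}$. One iteration of the pCN algorithm [BRSV08, CRSW13] from the state $\phi$ is:

1. draw $\xi\sim\pi_0$ and set $\phi'=\rho\phi+\beta\xi$;
2. compute $R=\Psi(\phi')-\Psi(\phi)$;
3. move to $\phi'$ with probability $\alpha=1\wedge e^{-R}$, and remain at $\phi$ otherwise.

The proposal is reversible for $\pi_0$, so the resulting kernel $P$ is reversible for $\pi$. Its **Dirichlet form** is
$$\mathcal D(f)=\mathbb E_\pi[f\,(1-P)f]=\tfrac12\,\mathbb E\big[\alpha\,(f(\phi')-f(\phi))^2\big].$$

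## 3. Optimal proposals and singular targets

**3.1. Diffusion limits.** The closest earlier results are of three kinds.

- For product targets, [RGG97] and [RR98] obtained the acceptance rules $0.234$ and $0.574$ from a limit theorem for one coordinate. See [DSZ26] for a recent general treatment.
- When $\Psi$ is a regular functional on a Hilbert space, the whole chain converges to a time change of the preconditioned equation
$$dz=-(z+C\nabla\Psi(z))\,dt+\sqrt{2C}\,dB.\tag{3.1}$$
This holds for random walk proposals [MPS12], Langevin proposals [Thi, PST12], their proximal version [Pil22], and pCN with small steps [PST14]. In each case time is accelerated by the inverse of the proposal variance. Under assumptions of the same type, pCN with a fixed step has a spectral gap uniform in $d$ [HSV14].
- Equation (1.1) was solved in [Hai14]. It is the limit of the *unpreconditioned* lattice Langevin diffusion [HM18a, ZZ18a], and its Dirichlet form is studied in [ZZ18b].

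In lattice field theory, preconditioning by $C$ is known as Fourier acceleration [BKK+85].

**3.2. A correlation cost.** Section 3.3 of [Thi] warns that correlations between coordinates may cost a logarithm which the usual scaling does not see. Here such a cost is paid even by a single Fourier mode. The following heuristic, which is not used in the proofs, explains why.

Let $q$ be the mean of the field and $r$ the mean of its Wick cube. Under $\pi_0$ the variable $r$ has variance $6b$, where $b\asymp\log N$. Being cubic, it relaxes at rate $3$ under the Gaussian part of (3.1), so its mobility is $18b$. Keeping only $q$ and $r$, the $\Phi^4_3$ energy becomes
$$\frac{q^2}2+\frac{(r+6\lambda b\,q)^2}{12b}.$$
To move $q$, one must drag $r$ along the valley $r=-6\lambda bq$. This adds the friction $(6\lambda b)^2/(18b)=2\lambda^2b$. The same friction acts on every fixed Fourier mode, so the mobility $C$ is replaced by $(A+2\lambda^2b)^{-1}$. On fixed modes this is asymptotically a multiple of the identity.

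The ingredients of this picture have antecedents. Divergent polynomials of the field are used to prove singularity in [BG21, HKN24]. Singular conditional laws are known to slow down Gibbs samplers [RS01, ABPS14]. The diagram that defines $b$ also renormalizes the kinetic coefficient in critical dynamics [HH77].

## 4. SPDE limit for pCN proposals

**4.1. Preliminaries.** The eigenvalues of $A$ are $a_k\asymp1+|k|^2$, for $k\in(\mathbb Z/N\mathbb Z)^3$. Let $G$ be the convolution kernel of $C$. We use the standard estimates
$$G(x)\asymp\frac1{|x|+N^{-1}},\qquad p_tG\lesssim G\wedge t^{-1/2},\qquad \sum_ke^{-ta_k}\lesssim t^{-3/2}\wedge N^3,\qquad \widehat{G^2}(k)\lesssim a_k^{-1/2},$$
together with
$$b:=\int G^3\asymp\log N,\qquad \frac1N\int G^4\to c_4:=\sum_{z\in\mathbb Z^3}(-\Delta_{\mathbb Z^3})^{-1}(0,z)^4 .$$

Wick powers are taken with respect to $\pi_0$. For instance $W:={:}\phi^2{:}=\phi^2-G(0)$. The **lattice $\Phi^4_3$ measure** with coupling $\lambda>0$ is the measure $\pi=\pi^N$ defined by
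$$\Psi(\phi)=\frac\lambda4\int{:}\phi^4{:}+3\lambda^2b\int{:}\phi^2{:}\,.$$
Thus $\nabla\Psi=\lambda\,{:}\phi^3{:}+6\lambda^2b\,\phi$, and $\nabla^2\Psi$ is multiplication by $3\lambda W+6\lambda^2b$.

Put $H=\frac12|\phi|_1^2+\Psi$ and $S(x-y)=\mathbb E_\pi[\phi(x)\phi(y)]$. For a vector field $\omega$ on $\mathbb R^\Lambda$ let $\operatorname{div}_\pi\omega=\operatorname{div}\omega-\langle\nabla H,\omega\rangle$. The operator $L=\operatorname{div}_\pi\nabla$ generates the lattice Langevin diffusion
$$d\phi=-\nabla H(\phi)\,dt+\sqrt2\,dB,\tag{4.1}$$
where $B$ is a standard Brownian motion in $(\mathbb R^\Lambda,\langle\cdot,\cdot\rangle)$.

Let $e_1=1,e_2,\dots$ be the real Fourier basis of $L^2(\mathbb T^3)$, ordered by frequency. For fixed $m$ and large $N$, the first $m$ of these functions are orthonormal on $\Lambda$, and $\Pi_m$ denotes the projection onto their span. We identify $\phi$ with $N^{-3}\sum_x\phi(x)\delta_x\in H^{-2}(\mathbb T^3)$, whose coefficients are the numbers $\langle\phi,e_i\rangle$.

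**4.2. Known properties of $\pi$.** We rely on the following published results.

**Facts 4.1.** *There are $\lambda_1,K>0$ such that the following hold for all $0<\lambda\le\lambda_1$, uniformly in $N$.*

1. ***Griffiths and Lebowitz inequalities*** [GJ87, Chapter 4]. *Reweight $\pi$ by $e^{-\langle\mu,\phi^2\rangle}$, where $\mu\ge0$. The new two-point function satisfies $0\le S_\mu(x,y)\le S(x-y)$, and $0\le\operatorname{Cov}_\mu(\phi(x)^2,\phi(y)^2)\le2S_\mu(x,y)^2$.*
2. ***Gaussian domination*** [FSS76]. *If $\int f=0$, then $\mathbb E_\pi e^{\langle f,\phi\rangle}\le e^{\langle f,(-\Delta)^{-1}f\rangle/2}$.*
3. ***Two-point function*** ([BFS83]; see [BD24] for the torus). *$|S-G|_\infty\le K$.*
4. ***Log-Sobolev inequality*** [BD24]. *$\operatorname{Ent}_\pi(F^2)\le K\,\mathbb E_\pi|\nabla F|^2$.*
5. ***Covariance bound*** [BD24]. *There are $t_0>0$ and an integrable function $\epsilon:[t_0,\infty)\to[0,\infty)$ with the following property. For all $t\ge t_0$ and $\eta\in\mathbb R^\Lambda$, the probability measure proportional to $e^{\langle\eta,\phi\rangle-t|\phi|^2/2}\pi(d\phi)$ has covariance operator at most $t^{-1}+\epsilon(t)$.*
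6. ***Continuum limit*** [HM18a, ZZ18a]. *The finite dimensional distributions of the Fourier coefficients of the stationary solution of (4.1) converge to those of the stationary solution $\Phi$ of (1.1).*

Fact 5 is the estimate from which [BD24] derive Fact 4; their scale parameter is our $1/t$. It combines the inequality of [DSS23] with a bound on the susceptibility. In Fact 6, the finite part of the renormalization is the one fixed by (4.1). No subsequence is needed there because the invariant measure of (1.1) is unique [HM18b, HS22]. We use Fact 6 only at the very end, to identify the limit.

**4.3. Algorithm description and main theorem.** Let $\{\phi^N(k)\}_{k\ge0}$ be the pCN chain with target $\pi^N$ and step size $\beta=\beta_N$. Define $z^N$ by
$$z^N\big(k/(Nb)\big)=\phi^N(k),\qquad k=0,1,2,\dots$$
and by linear interpolation between these times. For $\ell>0$ put
$$\alpha(\ell)=2\,\mathbb P\big(\mathrm N(0,1)>\lambda\sqrt{3c_4\ell}\,\big),\qquad h(\ell)=\frac{\ell\,\alpha(\ell)}{2\lambda^2}.$$

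**Theorem 4.2.** *There is $\lambda_0>0$ such that the following holds for every fixed $\lambda\in(0,\lambda_0]$, when $\phi^N(0)\sim\pi^N$ and $N\to\infty$ along powers of $2$.*

1. *The mean acceptance probability tends to $1$ if $N\beta^2\to0$, to $0$ if $N\beta^2\to\infty$, and to $\alpha(\ell)$ if $\beta^2=2\ell/N$.*
2. *Let $\beta^2=2\ell/N$. For every $t_1>0$, the process $z^N$ converges weakly in $\mathcal C([0,t_1];H^{-2}(\mathbb T^3))$ to $t\mapsto\Phi(h(\ell)t)$, where $\Phi$ is the stationary solution of (1.1).*

**Remark 4.3.** *After rescaling $\ell$, the speed $h$ is a multiple of the speed function of [RGG97]. It is therefore maximal when $\alpha(\ell)=0.234$, to three decimal places.*

**Remark 4.4.** *Each fixed Fourier mode has a squared jumping distance of order $1/N$. Yet part 2 shows that its displacement over any $o(N\log N)$ steps tends to zero in probability.*

**4.4. Plan of the proof.** We compare the resolvent of the chain with that of (4.1), using the two variational principles of homogenization theory [JKO94].

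1. **Gaussian approximation.** As in [MPS12, PST12], $R$ is asymptotically Gaussian and independent of the relevant components of the noise (Sections 5.1 and 5.2).
2. **Slow variables.** The field $\phi^\sharp=-{:}\phi^3{:}/(6\lambda b)$ has almost the same low modes as $\phi$, but much smaller increments. This bounds the speed from above (Section 5.3).
3. **Cylindrical approximation.** The solution $u$ of the resolvent equation for $L$ nearly depends on finitely many modes, uniformly in $N$. The proof uses stochastic localization [CE22] (Section 5.4).
4. **An optimal flow.** A coercivity estimate for the Helffer–Sjöstrand form [HS94] identifies the high frequencies of $\nabla u$. Adding an exactly divergence-free field gives a flow of asymptotically minimal energy. This bounds the speed from below (Sections 5.5 and 5.6).
5. **Conclusion.** The two bounds match, and tightness follows from reversibility (Sections 5.7 and 5.8).

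## 5. Proof of the main theorem

Throughout, $\phi\sim\pi$ and $\tau=(\log N)^{-40}$. Unless stated otherwise, $e$ is a fixed trigonometric polynomial. Multiplication by $e$ is bounded for each norm $|\cdot|_s$, uniformly in $N$.

**5.1. Comparison with the free field.** Let $m$ be a real even Fourier multiplier and $\sigma_m^2=\sum_km(k)^2/a_k$. By Fact 2, and by Fact 4 for the constant mode, each value of $m\phi$ is sub-Gaussian with variance proxy $\lesssim\sigma_m^2$. Hence, outside an event of probability smaller than any power of $N$,
$$|m\phi|_\infty\le\sigma_m\log N;\qquad\text{in particular}\quad|p_t\phi|_\infty\lesssim(t^{-1/4}\wedge N^{1/2})\log N.\tag{5.1}$$
The same holds under $\pi_0$. We use (5.1) only inside moments of variables whose moments of every order are bounded by powers of $N$. The exceptional event then contributes less than any power of $N$, and we ignore it.

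Let $W_{s,t}$ be $(p_s\phi)(p_t\phi)$ minus its expectation under $\pi_0$, so that $W_{0,0}=W$.

**Lemma 5.1.**

1. *$0\le S\lesssim G$, $|\mathbb EW(x)|\lesssim1$, and $0\le\mathbb E[W(x)W(y)]\lesssim G(x-y)^2$.*
2. *Uniformly over real unit eigenfunctions $f$ of $A$, we have $\|\langle\nabla\Psi,f\rangle\|^2\lesssim\log N$.*
3. *There is a coupling $\phi=X+Z$ with $X\sim\pi_0$ such that*
$$\|Z\|_{1/2}\lesssim\log N,\qquad\sup_{s,t\ge0}\|W_{s,t}(\phi)-W_{s,t}(X)\|_{-1/2}\lesssim\log^4N.$$
4. *In this coupling, $\|eW(\phi)-eW(X)\|_{-1}^2=o(\log N)$.*

*Proof.* Part 1 follows from Facts 1 and 3.

For part 2, let $Af=af$ and $J=\langle\nabla H,f\rangle$. Integration by parts gives $\mathbb EJ^2=a+O(\log N)$ and $\mathbb E[J\langle\phi,f\rangle]=1$. Hence
$$\mathbb E\langle\nabla\Psi,f\rangle^2=\mathbb E\big(J-a\langle\phi,f\rangle\big)^2=O(\log N)+a^2\,\mathbb E\langle\phi,f\rangle^2-a.$$
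If $f$ is not constant, Fact 2 gives $\mathbb E\langle\phi,f\rangle^2\le1/(a-1)$, so the last two terms add up to at most $2$. If $f$ is constant, use part 1.

For part 3, drive the stationary solution of (4.1) and the stationary solution of its linear part with the same noise. By Duhamel's formula their difference at time $0$ is
$$Z=-\int_0^\infty p_t\nabla\Psi(\phi(-t))\,dt.$$
Part 2 gives $\|\langle Z,f\rangle\|^2\lesssim a^{-2}\log N$. Since $\sum_ka_k^{-3/2}\lesssim\log N$, the first bound follows.

Next, $W_{s,t}(\phi)-W_{s,t}(X)=(p_t\phi)(p_sZ)+(p_sX)(p_tZ)$. Split each factor into dyadic Fourier blocks, which produces $O(\log^2N)$ products. By (5.1), the $j$-th block of the first factor has supremum norm $\lesssim2^{j/2}\log N$. The $j'$-th block of the second has $L^2$ norm $\lesssim2^{-j'/2}|Z|_{1/2}$.

If $j\le j'+2$, the product therefore has $L^2$ norm $\lesssim|Z|_{1/2}\log N$. Otherwise its frequencies are at least $2^{j-1}$, and the same bound holds for $|\cdot|_{-1/2}$. Summing proves part 3.

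Finally, $|(1-p_\tau)f|_{-1}\lesssim\tau^{1/4}|f|_{-1/2}$ for every $f$. Under both $\pi$ and $\pi_0$ we also have
$$\|p_\tau(eW)\|_{-1}^2\lesssim\int(p_{2\tau}G)\,G^2\lesssim\log(1/\tau).\tag{5.2}$$
Together with part 3, these two bounds give part 4. ∎

For $V\in\mathbb R^\Lambda$ define the multiplier norm $[V]=\sup\{\int Vff':|f|_1\le1,\ |f'|_1\le1\}$. We will use the identity
$$\mathbb E(\operatorname{div}_\pi\omega)^2=\mathbb E\big[\operatorname{tr}\big((\nabla\omega)^2\big)+\langle\omega,\nabla^2H\,\omega\rangle\big].\tag{5.3}$$
It follows from two integrations by parts when $\omega$ is polynomial, or smooth with compact support.

**Lemma 5.2.** *We have $\|[W]\|\lesssim\log^4N$. Moreover,*
$$\frac{|eW|_{-1}}{\sqrt{2b}}\to|e|,\qquad\frac{|\nabla\Psi|_{-1}}{\sqrt N}\to\lambda\sqrt{6c_4}\qquad\text{in }L^2,$$
$$\frac{\langle eW,C\nabla\Psi\rangle}{\sqrt{Nb}}\to0,\qquad\frac1N\int{:}\phi^4{:}\to-6\lambda c_4\qquad\text{in }L^1.$$

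*Proof.* The number $[V]$ is the operator norm of $C^{1/2}VC^{1/2}$. The squared Hilbert–Schmidt norm of this operator is $\iint V(x)V(y)G(x-y)^2$, so $[V]\lesssim|V|_{-1/2}$.

Also $\int Vff'=\langle CV,A(ff')\rangle$. Hölder's inequality and the discrete Sobolev embedding $H^1\subset L^6$ therefore bound $[V]$ by a multiple of the discrete $W^{1,3}$ norm of $CV$. If $V$ is a stationary field in a fixed Wiener chaos, equivalence of moments then gives $\|[V]\|\lesssim\|V\|_{-1}$. Thus
$$\|[X]\|\lesssim1,\qquad\|[W(X)]\|^2\lesssim\log N,$$
and Lemma 5.1(3) gives the first claim.

We now apply the Gaussian Poincaré inequality $\operatorname{Var}F(X)\le\|\nabla F(X)\|_{-1}^2$. It gives
$$\operatorname{Var}|eW(X)|_{-1}\lesssim\|[X]\|^2\lesssim1,\qquad\operatorname{Var}|{:}X^3{:}|_{-1}\lesssim\|[W(X)]\|^2\lesssim\log N.$$
The second moments of these two variables are $2\iint e(x)e(y)G(x-y)^3=2b|e|^2+O(1)$ and $6\int G^4$. With Lemma 5.1(4), this proves the first limit.

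Let $Q$ project onto the frequencies $|k|\le N/\log^2N$. By Lemma 5.1(2), $\|Q\nabla\Psi\|_{-1}^2\lesssim N/\log N$. The same bound holds for ${:}X^3{:}$, whose Fourier coefficients have variance at most $6b$. Next,
$${:}\phi^3{:}-{:}X^3{:}=Z\big(\phi^2+\phi X+X^2-3G(0)\big),$$
so (5.1) gives $\|\nabla\Psi-\lambda{:}X^3{:}\|\lesssim N\log^3N$. Hence $\|(1-Q)(\nabla\Psi-\lambda{:}X^3{:})\|_{-1}\lesssim\log^5N$. This proves the second limit.

For the third, write
$$|\langle eW,C\nabla\Psi\rangle|\le|eW|_{-1}|Q\nabla\Psi|_{-1}+|(1-Q)(eW)|_{-1}|\nabla\Psi|_{-1}.$$
It suffices to combine the previous bounds with Lemma 5.1(4) and
$$\|(1-Q)(eW(X))\|_{-1}^2\lesssim\sum_{|k|>N/\log^2N}a_k^{-3/2}\lesssim\log\log N.$$

For the last limit take $\omega=C\nabla\Psi$. The Ornstein–Uhlenbeck operator of $\pi_0$ multiplies $\int{:}\phi^n{:}$ by $-n$, so
$$-\operatorname{div}_\pi\omega=\lambda\int{:}\phi^4{:}+6\lambda^2b\int W+|\nabla\Psi|_{-1}^2.$$
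Put $V=3\lambda W+6\lambda^2b$. By (5.3), the second moment of this expression is
$$\mathbb E\iint V(x)V(y)G(x-y)^2+\|\nabla\Psi\|_{-1}^2+\mathbb E\int V\omega^2\lesssim N\log^3N.$$
Here we used Lemma 5.1(1), $|V|_\infty\lesssim N\log^2N$ and $\|\omega\|^2\lesssim\log N$. Since $\|\int W\|\lesssim1$, the fourth limit follows from the second. ∎

**5.2. Gaussian approximation.** Wick powers obey the binomial formula
$${:}(\rho\phi+\beta\xi)^n{:}=\sum_j\binom nj\rho^{n-j}\beta^j\,{:}\phi^{n-j}{:}\;{:}\xi^j{:}\,.\tag{5.4}$$
Write $R=R_0+\dots+R_4$, where $R_j$ collects the terms containing ${:}\xi^j{:}$. Then
$$R_0=-(1-\rho^4)\frac\lambda4\int{:}\phi^4{:}-3\lambda^2b\beta^2\int W,\qquad R_1=\beta\rho^3\langle\nabla\Psi,\xi\rangle+6\lambda^2b\rho\beta^3\langle\phi,\xi\rangle.$$
For deterministic $f$ we have $\mathbb E\langle f,{:}\xi^j{:}\rangle^2=j!\iint f(x)f(y)G(x-y)^j$. Lemmas 5.1 and 5.2 thus give, for any sequence of step sizes,
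$$R_0=(1+\rho^2)\,\beta^2N\,\big(\tfrac32\lambda^2c_4+o_{\mathbb P}(1)\big),\qquad\|R_j\|^2\lesssim\beta^{2j}N\quad(j\ge1).$$
So $R\to0$ in probability if $N\beta^2\to0$, and $R\to+\infty$ in probability if $N\beta^2\to\infty$.

From now on $\beta^2=2\ell/N$. With $\sigma^2=12\lambda^2c_4\ell$ we obtain
$$R=\frac{\sigma^2}2+\beta\langle\nabla\Psi,\xi\rangle+o_{\mathbb P}(1),\qquad\bar\sigma(\phi):=\beta|\nabla\Psi|_{-1}\to\sigma\quad\text{in probability}.\tag{5.5}$$
Hence $\bar\alpha(\phi):=\mathbb E[\alpha\mid\phi]$ converges in probability to $2\,\mathbb P(\mathrm N(0,1)>\sigma/2)=\alpha(\ell)$. This proves part 1 of Theorem 4.2.

Put
$$\kappa=2\lambda^2b,\qquad T=\frac{2\kappa}{\alpha(\ell)\beta^2}=\frac{Nb}{h(\ell)},\qquad\zeta_w=\frac{\langle wW,\xi\rangle}{\sqrt{2b}}.$$
We must show that $T$ steps of the chain correspond to one unit of time for (4.1).

**Lemma 5.3.** *Let $w=\sum_{i\le m}g_i(\phi)e_i$, with $m$ fixed and the $g_i$ bounded uniformly in $N$. Then $\zeta_w^2$ and $|wW|_{-1}^2/b$ are uniformly integrable, and*
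$$\mathbb E[\alpha\,\zeta_w^2]=\alpha(\ell)\|w\|^2+o(1).$$

*Proof.* Given $\phi$, the vector $(\beta\langle\nabla\Psi,\xi\rangle,\zeta_{e_1},\dots,\zeta_{e_m})$ is centred Gaussian. By Lemma 5.2 and polarization, its covariance converges in $L^1$ to $\operatorname{diag}(\sigma^2,1,\dots,1)$. This gives the uniform integrability. With (5.5) it also gives $\mathbb E[\alpha\,\zeta_{e_i}\zeta_{e_j}\mid\phi]\to\alpha(\ell)\delta_{ij}$ in $L^1$. ∎

The next lemma will let us cut away the states from which the chain moves badly.

**Lemma 5.4.** *$\|\nabla\bar\alpha\|_{-1}+\|\nabla\bar\sigma\|_{-1}\lesssim N^{-1/2}\log^4N$.*

*Proof.* First, $|\nabla\bar\sigma|_{-1}\le\beta\,[3\lambda W+6\lambda^2b]$, and Lemma 5.2 applies. Next,
$$\nabla\bar\alpha=-\mathbb E\big[\alpha1_{R>0}\big(\rho\nabla\Psi(\phi')-\nabla\Psi(\phi)\big)\,\big|\,\phi\big].$$
By (5.4), the inner bracket equals $\beta(3\lambda\rho^3W+6\lambda^2b\rho)\xi$ plus a combination of ${:}\phi^3{:}$, $b\phi$, $\phi\,{:}\xi^2{:}$ and ${:}\xi^3{:}$ with coefficients $O(\beta^2)$. Each of these four fields has $\|\cdot\|_{-1}\lesssim\sqrt N$.

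By Bessel's inequality, $|\mathbb E[\alpha1_{R>0}\,\xi\mid\phi]|_1\le1$. The term linear in $\xi$ therefore contributes $O(\beta([W]+b))$ to $|\nabla\bar\alpha|_{-1}$. ∎

**5.3. Slow variables.** Call a sequence of functions $f=F_N(\langle\phi,e_1\rangle,\dots,\langle\phi,e_m\rangle)$ **cylindrical** if $m$ is fixed, the $F_N$ are smooth, and they and their first two derivatives are bounded uniformly in $N$. Define
$$\phi^\sharp=\phi-\frac{\nabla\Psi}{6\lambda^2b}=-\frac{{:}\phi^3{:}}{6\lambda b},\qquad f^\sharp(\phi)=f(\phi^\sharp).$$
Lemma 5.1 and (5.4) give, uniformly over $e\in\{e_1,e_2,\dots\}$,
$$\|\langle\phi-\phi^\sharp,e\rangle\|^2\lesssim\frac1{\log N},\qquad\langle(\phi')^\sharp-\phi^\sharp,e\rangle=-\frac{\beta}{\sqrt\kappa}\,\zeta_e+O_{L^2}(\beta^2),\qquad\|\zeta_e\|\lesssim1.\tag{5.6}$$

**Proposition 5.5.** *If $f$ is cylindrical, then $\|f^\sharp-f\|\to0$ and $T\mathcal D(f^\sharp)=\|\nabla f\|^2+o(1)$.*

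*Proof.* The first claim is immediate from (5.6).

For the second, the Taylor remainder of $F_N$ over an increment $\delta$ is $O(|\delta|\wedge|\delta|^2)$. The $\zeta_{e_i}^2$ are uniformly integrable, and $\Pi_m(\phi^\sharp-\phi)\to0$ in probability. Hence (5.6) gives
$$f^\sharp(\phi')-f^\sharp(\phi)=-\frac\beta{\sqrt\kappa}\big(\zeta_{\nabla f}+o_{L^2}(1)\big).$$
Now apply Lemma 5.3. ∎

**5.4. Cylindrical approximation.** Fix a cylindrical $g$ with $|g|\le1$, and let
$$u=(1-L)^{-1}g,\qquad\mathcal E(f)=\|f\|^2+\|\nabla f\|^2.$$
The function $u$ is smooth. It satisfies $|u|\le1$, $|Lu|\le2$ and $\mathcal E(u)=\mathbb E[gu]\le1$.

**Proposition 5.6.** *For every $\varepsilon\in(0,1)$ there is a cylindrical $\tilde u$ such that $\mathcal E(u-\tilde u)\le\varepsilon^2$ for all large $N$.*

*Proof. Step 1: a noisy observation.* Let $B$ be independent of $\phi$ and put $\eta_t=t\phi+B_t$. The conditional law of $\phi$ given $\eta_t=\eta$ is the measure of Fact 5. Set
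$$U_t(\eta)=\mathbb E[u(\phi)\mid\eta_t=\eta],\qquad v(t)=\mathbb E\operatorname{Var}(u\mid\eta_t).$$
Then $\nabla U_t=\operatorname{Cov}(u,\phi\mid\eta_t)$, so that
$$|\nabla U_t|^2\le\big(t^{-1}+\epsilon(t)\big)\operatorname{Var}(u\mid\eta_t).$$
In particular $\nabla U_t$ is bounded uniformly in $N$.

The process $U_t(\eta_t)$ is a martingale with quadratic variation $\int|\nabla U_t(\eta_t)|^2dt$. Therefore
$$-v'(t)=\|\nabla U_t(\eta_t)\|^2\le\big(t^{-1}+\epsilon(t)\big)\,v(t).$$
For fixed $N$ and large $t$, the Brascamp–Lieb inequality gives $v(t)\le\|\nabla u\|^2/(t-3\lambda G(0))$. Integrating the differential inequality down from infinity, we get
$$t\,v(t)\le c_t\|\nabla u\|^2,\qquad t^2\|\nabla U_t(\eta_t)\|^2\le c_t\|\nabla u\|^2,\qquad c_t=(1+t\epsilon(t))\,e^{\int_t^\infty\epsilon}.\tag{5.7}$$
Since $\epsilon$ is integrable, $\liminf_{t\to\infty}c_t=1$.

*Step 2: the noise hides the high modes.* Fix $t$. We claim that
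$$\mathbb E\Big[\gamma(\phi)\big(F(t\phi+B_t)-F(t\Pi_m\phi+B_t)\big)\Big]\to0\qquad(m\to\infty),\tag{5.8}$$
uniformly over large $N$ and over measurable $\gamma,F$ bounded by $1$.

Let $\psi$ be an independent copy of $\phi$. Let $Q$ project onto a set of real Fourier modes beyond the first $m_0$. Fact 2, applied to $\phi$ and then to $\psi$, gives
$$\mathbb Ee^{2t\langle Q\phi,\psi\rangle}\le\prod_{k\in Q}\Big(1-\frac{4t^2}{(a_k-1)^2}\Big)^{-1/2}\le2,\qquad\|\langle Q\phi,\psi\rangle\|^2\le\sum_{k\in Q}(a_k-1)^{-2},$$
once $m_0=m_0(t)$ is large. Since $\Pi_{m_0}\phi$ is tight, we may assume that $\gamma$ vanishes unless $|\Pi_{m_0}\phi|\le r$, for a fixed $r$.

Apply the Cauchy–Schwarz inequality to the densities with respect to the law of $B_t$. It bounds the square of the left side of (5.8) by
$$\mathbb E\Big[\gamma(\phi)\gamma(\psi)\big(e^{t\langle\phi,\psi\rangle}-e^{t\langle\Pi_m\phi,\psi\rangle}\big)\Big]\le4t\,e^{tr^2}\,\|\langle(1-\Pi_m)\phi,\psi\rangle\|.$$
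The right side tends to $0$ uniformly, because $\sum_{k\in\mathbb Z^3\setminus\{0\}}|k|^{-4}$ converges. This proves (5.8).

*Step 3: the approximation.* Set $\tilde u(\phi)=\mathbb E[U_t(t\Pi_m\phi+B_t)\mid\phi]$. This is a Gaussian convolution of a bounded function of $m$ variables, so it is cylindrical. Jensen's inequality, (5.7) and (5.8) give
$$\mathcal E(\tilde u)\le c_t\,\mathcal E(u)+o_m(1),\qquad\mathbb E[g\tilde u]\ge\mathbb E[gu]-\sqrt{c_t/t}-o_m(1),$$
where $o_m(1)\to0$ as $m\to\infty$, uniformly in $N$. Therefore
$$\mathcal E(u-\tilde u)=\mathcal E(u)-2\,\mathbb E[g\tilde u]+\mathcal E(\tilde u)\le c_t-1+2\sqrt{c_t/t}+o_m(1).$$
Choose $t$, and then $m$. ∎

**5.5. An optimal flow.** For a smooth vector field $\omega$ put
$$\mathcal Q(\omega)=\|\operatorname{div}_\pi\omega\|^2+\tfrac12\,\mathbb E|\nabla\omega-(\nabla\omega)^\top|_{\rm HS}^2.$$
Then $\sqrt{\mathcal Q}$ is a seminorm. For a scalar function $\gamma$, the product rule gives
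$$\sqrt{\mathcal Q(\gamma\omega)}\le\sup|\gamma|\,\sqrt{\mathcal Q(\omega)}+\sup|\nabla\gamma|\,\|\omega\|.\tag{5.9}$$
For polynomial or compactly supported $\omega$, identity (5.3) gives
$$\mathcal Q(\omega)=\mathbb E|\nabla\omega|_{\rm HS}^2+\|\omega\|_1^2+3\lambda\,\mathbb E\int W\omega^2+6\lambda^2b\,\|\omega\|^2.\tag{5.10}$$

**Lemma 5.7.** *There is $\lambda_0\in(0,\lambda_1]$ such that, for $\lambda\le\lambda_0$ and every smooth $\omega$ with $\|\omega\|<\infty$,*
$$\|\omega\|_1^2\le2\mathcal Q(\omega)+(\log N)\,\|\omega\|^2.$$

*Proof.* By (5.9) and a cutoff, we may assume that $\omega$ has compact support. In this proof no constant depends on $\lambda\le\lambda_1$.

Fact 3 and the discrete Hardy inequality give $\int S^2f^2\lesssim|f|_1^2$. Fix $s>0$ so that $2s^2S^2\le A$ as quadratic forms, where $S^2$ acts by multiplication. Let $-\Xi(\phi)$ be the lowest eigenvalue of $A+sW$. We first bound $\mathbb Ee^\Xi$.

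Let $(y_t)$ be the random walk on $\Lambda$ with generator $\Delta$, started at $0$. Let $\mu$ be its occupation density on $[0,1]$, so that $\mu\ge0$ and $\int\mu=1$. The Feynman–Kac formula and translation invariance give
$$\mathbb Ee^{\Xi}\le\mathbb E\operatorname{tr}e^{-(A+sW)}\le N^3\,\mathbb Ee^{-s\langle W,\mu\rangle}.$$
For fixed $\mu$, the function $s\mapsto\log\mathbb E_\pi e^{-s\langle W,\mu\rangle}$ has derivative at most $K$ at $0$. Its second derivative is a variance under a reweighted measure. By Fact 1 this variance is at most $2\int_0^1\!\int_0^1S(y_t-y_r)^2\,dt\,dr$ when $s\ge0$. Jensen's inequality in the variable $r$ now gives
$$\mathbb Ee^{-s\langle W,\mu\rangle}\lesssim\mathbb E\exp\Big(2s^2\int_0^1\!\!\int_0^1S(y_{r+t}-y_r)^2\,dt\,dr\Big)\le\big(e^{\Delta+2s^2S^2}1\big)(0)\lesssim N^{3/2}.$$
The last step uses $\Delta+2s^2S^2\le1$ and $|f|_\infty\le N^{3/2}|f|$. Hence $\log\mathbb Ee^\Xi\lesssim\log N$.

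Put $F=|\omega|$, so that $|\nabla F|\le|\nabla\omega|_{\rm HS}$. The definition of $\Xi$ and the entropy inequality give
$$-s\,\mathbb E\int W\omega^2\le\|\omega\|_1^2+\mathbb E[\Xi F^2]\le\|\omega\|_1^2+\operatorname{Ent}(F^2)+\|\omega\|^2\log\mathbb Ee^\Xi.$$
By Fact 4 there is thus a constant $K_1$ with
$$-\mathbb E\int W\omega^2\le K_1\Big(\|\omega\|_1^2+\mathbb E|\nabla\omega|_{\rm HS}^2+(\log N)\|\omega\|^2\Big).$$
Insert this in (5.10), and choose $\lambda_0$ with $3\lambda_0K_1\le\frac12$. ∎

From now on $\lambda\le\lambda_0$. Let $C_\tau=C(1-p_\tau)$, and let $V_t$ be multiplication by $e\,p_t\phi$. Define
$$Y_e=\int_0^\tau p_t(eW_{t,t})\,dt,\qquad M_e=\int_0^\tau p_t\,(V_tC_\tau-C_\tau V_t)\,p_t\,dt,\qquad\Gamma_e=M_eA\phi-\mathbb E_{\pi_0}[M_eA\phi].$$
The operator $M_e$ is antisymmetric and depends linearly on $\phi$.

**Lemma 5.8.**

1. *$\|Y_e\|\to0$ and $\mathcal Q(e-3\lambda Y_e)=o(\log N)$.*
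2. *$\|2\Gamma_e-3Y_e+C(eW)\|_1^2=o(\log N)$.*
3. *$\|M_e\nabla\Psi\|_1\to0$, and $\|M_ee_i\|_1\to0$ for each fixed $i$.*

*Proof. Step 1: reduction to the free field.* The operators $p_t$ and $C_\tau$, from $|\cdot|_{-1/2}$ to $|\cdot|_1$, have norms $O(t^{-3/4})$ and $O(\tau^{1/4})$. So $\|Y_e(\phi)-Y_e(X)\|_1\to0$ by Lemma 5.1(3). An integration by parts in $t$ gives
$$\Gamma_e=\int_0^\tau p_t\big(e(W_{t,t}-W_{t,t+\tau})\big)\,dt+\tfrac12C_\tau\big(p_\tau(eW_{\tau,\tau})-eW+AY_e\big).$$
Hence $\|\Gamma_e(\phi)-\Gamma_e(X)\|_1\to0$ as well.

The operator $\nabla Y_e=2\int_0^\tau p_tV_tp_t\,dt$ is linear in $\phi$, and $|p_tV_t|_{\rm HS}\lesssim t^{-3/4}|\phi|$. Therefore $|\nabla Y_e(\phi)-\nabla Y_e(X)|_{\rm HS}\lesssim\tau^{1/4}|Z|$, which tends to $0$ in $L^2$. The field $C(eW)$ is covered by Lemma 5.1(4).

*Step 2: Gaussian computations.* For a triple of frequencies $(k_1,k_2,k_3)$ abbreviate $a_i=a_{k_i}$, and put
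$$\Sigma=a_1+a_2+a_3,\qquad\theta=\frac{1-e^{-\tau\Sigma}}\Sigma,\qquad\varpi=\frac{|\hat e(k_1+k_2+k_3)|^2}{a_1a_2a_3}.$$
The weight $\varpi$ is symmetric in the three frequencies. Arguing as in (5.2),
$$\sum\varpi=\iint e(x)e(y)G(x-y)^3=b|e|^2+O(1),\qquad\sum\varpi\,e^{-\tau a_i}\lesssim\log(1/\tau).\tag{5.11}$$

Each of the fields $Y_e(X)$, $C(eW(X))$ and $\Gamma_e(X)$ has a Fourier coefficient at $-k_3$ of the form
$$\sum_{k_1,k_2}n(k_1,k_2,k_3)\;\hat e(-k_1-k_2-k_3)\;{:}\hat X(k_1)\hat X(k_2){:}\,.$$
The three symbols $n$ are respectively
$$\theta,\qquad\frac1{a_3},\qquad\theta\Big(1-e^{-\tau a_2}-\frac{a_2}{a_3}(1-e^{-\tau a_3})\Big).$$
Once $n$ is symmetrized in $(k_1,k_2)$, such a field satisfies $\|\cdot\|_1^2=2\sum\varpi\,a_3^2n^2$.

If the exponentials are dropped, the symmetrized symbol of $2\Gamma_e-3Y_e+C(eW)$ is
$$\frac1\Sigma\Big(2-\frac{a_1+a_2}{a_3}\Big)-\frac3\Sigma+\frac1{a_3}=0.$$
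The true symbol is therefore $O\big(a_3^{-1}\sum_ie^{-\tau a_i}\big)$. With (5.11) and Step 1, this proves part 2.

Under $\pi_0$, the symmetry of $\varpi$ also gives
$$\|Y_e\|_1^2+\mathbb E|\nabla Y_e|_{\rm HS}^2=\sum\varpi\,\theta^2(2a_3^2+4a_2a_3)=\tfrac23\sum\varpi\,(\Sigma\theta)^2,$$
$$\mathbb E\langle eW,Y_e\rangle=2\sum\varpi\,a_3\theta=\tfrac23\sum\varpi\,\Sigma\theta.$$
By (5.11) and Step 1, both left sides equal $\frac23b|e|^2+o(\log N)$ under $\pi$ too.

*Step 3: proof of part 1.* By (5.1), $|Y_e|_\infty\lesssim\tau^{1/2}\log^2N$. So $\|Y_e\|\to0$, and
$$\mathbb E\Big|\int WY_e^2\Big|\lesssim\mathbb E\big[\,|W|_{-1}\,|Y_e|_1\,|Y_e|_\infty\big]\to0.$$
Expanding (5.10) and using Step 2, we find
$$\mathcal Q(e-3\lambda Y_e)=\big(9\cdot\tfrac23-18\cdot\tfrac23+6\big)\lambda^2b|e|^2+o(\log N)=o(\log N).$$

*Step 4: proof of part 3.* For any field $f$,
$$|M_ef|_1\lesssim\int_0^\tau|p_t\phi|_\infty\big(t^{-1/2}|Cf|+\tau^{1/2}|p_tf|\big)\,dt.$$
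By Lemma 5.1(2), $\|C\nabla\Psi\|^2\lesssim\log N$ and $\|p_t\nabla\Psi\|^2\lesssim(t^{-3/2}\wedge N^3)\log N$. With (5.1) this gives $\|M_e\nabla\Psi\|_1\lesssim\tau^{1/4}\log^3N$. The same bound holds for $f=e_i$. ∎

**Proposition 5.9.** *Let $\varepsilon$ and $\tilde u$ be as in Proposition 5.6. There is a smooth vector field $\mathbf v$ such that*
$$\operatorname{div}_\pi\mathbf v=Lu,\qquad\|\mathbf v+\lambda C(W\nabla\tilde u)\|_1^2\le(\varepsilon^2+o(1))\log N.$$

*Proof.* Write $\nabla\tilde u=\sum_{i\le m}g_ie_i$, and let $\omega=\sum_ig_i(e_i-3\lambda Y_{e_i})$. By Lemma 5.8(1) and (5.9), $\mathcal Q(\omega)=o(\log N)$ and $\|\nabla u-\omega\|\le\varepsilon+o(1)$. Also $\mathcal Q(\nabla u)=\|Lu\|^2\le4$. Lemma 5.7 therefore gives
$$\|\nabla u-\omega\|_1^2\le(\varepsilon^2+o(1))\log N.$$

Let $M=\sum_ig_iM_{e_i}$. In orthonormal coordinates on $\mathbb R^\Lambda$, define a vector field $\Gamma$ by
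$$\Gamma^j=-e^{H}\sum_l\partial_l\big(e^{-H}M^{jl}\big).$$
Since $M$ is antisymmetric, $\operatorname{div}_\pi\Gamma=0$. Since $M_e$ is linear in $\phi$, the vector $(\sum_l\partial_lM_e^{jl})_j$ equals $\mathbb E_{\pi_0}[M_eA\phi]$. Hence
$$\Gamma=\sum_i\big(g_i\Gamma_{e_i}+g_iM_{e_i}\nabla\Psi-M_{e_i}\nabla g_i\big).$$

Set $\mathbf v=\nabla u+2\lambda\Gamma$. Then $\operatorname{div}_\pi\mathbf v=Lu$, and $\mathbf v+\lambda C(W\nabla\tilde u)$ equals
$$(\nabla u-\omega)+\nabla\tilde u+\lambda\sum_ig_i\big(2\Gamma_{e_i}-3Y_{e_i}+C(e_iW)\big)+2\lambda\sum_i\big(g_iM_{e_i}\nabla\Psi-M_{e_i}\nabla g_i\big).$$
We have $\|\nabla\tilde u\|_1\lesssim1$. By Lemma 5.8, both sums have $\|\cdot\|_1^2=o(\log N)$. ∎

**5.6. From the flow to the Markov chain.**

**Proposition 5.10.** *Let $f=f_N$ be measurable, with $|f|\le1$ and $T\mathcal D(f)\le1$. Then*
$$|\mathbb E[f\,Lu]|\le\sqrt{T\mathcal D(f)}\;\|\nabla u\|+o(1).$$

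*Proof.* Fix $\varepsilon$, and take $\tilde u$ and $\mathbf v$ as above. Then $\|\mathbf v\|_1^2\lesssim\log N$.

Fix a Lipschitz function with values in $[0,1]$ which equals $1$ near $(\alpha(\ell),\sigma)$ and vanishes outside $[\alpha(\ell)/2,\infty)\times[0,2\sigma]$. Let $\chi(\phi)$ be its value at $(\bar\alpha(\phi),\bar\sigma(\phi))$. Then $\chi\to1$ in probability. By Lemma 5.4, $\mathbb E|\langle\mathbf v,\nabla\chi\rangle|\to0$.

Average $f$ over the accepted moves:
$$\bar f(\phi)=\frac{\mathbb E[\alpha f(\phi')\mid\phi]}{\bar\alpha(\phi)}.$$
This function is locally Lipschitz and bounded by $1$. Moreover $\|\chi(\bar f-f)\|^2\lesssim\mathcal D(f)\to0$. Integration by parts therefore gives
$$\mathbb E[f\,Lu]=\mathbb E[\chi\bar f\operatorname{div}_\pi\mathbf v]+o(1)=-\mathbb E[\chi\langle\mathbf v,\nabla\bar f\rangle]+o(1).$$

Differentiate the density of an accepted move with respect to $\phi$, keeping $\phi'$ fixed. This yields
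$$\langle\mathbf v,\nabla\bar f\rangle=\frac{\mathbb E\big[\alpha\,(f(\phi')-\bar f(\phi))\,\mathcal S(\mathbf v)\,\big|\,\phi\big]}{\beta\,\bar\alpha},\qquad\mathcal S(\mathbf v)=\rho\langle A\mathbf v,\xi\rangle+\beta1_{R>0}\langle\nabla\Psi,\mathbf v\rangle.$$
A mean minimizes the squared deviation, so $\mathbb E[\alpha(f(\phi')-\bar f(\phi))^2]\le2\mathcal D(f)$. By the Cauchy–Schwarz inequality,
$$|\mathbb E[f\,Lu]|\le\frac{\sqrt{2\mathcal D(f)}}\beta\,\Big\|\frac{\chi\sqrt\alpha}{\bar\alpha}\,\mathcal S(\mathbf v)\Big\|+o(1).\tag{5.12}$$

Write $\mathbf v=\mathbf v_0+\mathbf r$ with $\mathbf v_0=-\lambda C(W\nabla\tilde u)$. On the support of $\chi$, both $1/\bar\alpha$ and $\beta|\nabla\Psi|_{-1}$ are bounded. The contribution of $\mathbf r$ to the norm in (5.12) is thus at most a constant times $\|\mathbf r\|_1$. This is at most $K_2(\varepsilon+o(1))\sqrt\kappa$, where $K_2$ depends only on $\lambda$ and $\ell$.

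For $\mathbf v_0$ we have
$$\frac{\mathcal S(\mathbf v_0)}{\sqrt\kappa}=-\rho\,\zeta_{\nabla\tilde u}-1_{R>0}\,\frac{\beta\langle W\nabla\tilde u,C\nabla\Psi\rangle}{\sqrt{2b}}.$$
The last term tends to $0$ in probability by Lemma 5.2. On the support of $\chi$ it is $O(|W\nabla\tilde u|_{-1}/\sqrt b)$, whose square is uniformly integrable. By Lemma 5.3, the contribution of $\mathbf v_0$ to the norm is therefore $\sqrt{\kappa/\alpha(\ell)}\,(\|\nabla\tilde u\|+o(1))$.

Recall that $T=2\kappa/(\alpha(\ell)\beta^2)$ and $\|\nabla\tilde u\|\le\|\nabla u\|+\varepsilon$. Let $N\to\infty$, and then $\varepsilon\to0$. ∎

**5.7. Finite dimensional distributions.** Let $L'=T(P-1)$ and $f=(1-L')^{-1}g$. This function minimizes
$$\mathcal J(F)=\|F\|^2+T\mathcal D(F)-2\,\mathbb E[gF].$$
It satisfies $|f|\le1$ and $-\mathcal J(f)=\mathbb E[gf]=\|f\|^2+T\mathcal D(f)\le1$. Since $g=u-Lu$, Proposition 5.10 gives
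$$\mathbb E[gf]\le\|u\|\,\|f\|+\sqrt{T\mathcal D(f)}\,\|\nabla u\|+o(1)\le\tfrac12\mathcal E(u)+\tfrac12\mathbb E[gf]+o(1).$$
Hence $\mathcal J(f)\ge-\mathcal E(u)-o(1)$. On the other hand, Propositions 5.5 and 5.6 give
$$\mathcal J(\tilde u^\sharp)=\mathcal E(u-\tilde u)-\mathcal E(u)+o(1)\le\varepsilon^2-\mathcal E(u)+o(1).$$
It follows that $\|\tilde u^\sharp-f\|^2\le\mathcal J(\tilde u^\sharp)-\mathcal J(f)\le\varepsilon^2+o(1)$. Since $\varepsilon$ is arbitrary,
$$\|(1-L')^{-1}g-(1-L)^{-1}g\|\to0.\tag{5.13}$$

Let $\mathcal A$ be the closure of the cylindrical sequences for the seminorm $\limsup_N\|\cdot\|$. Both resolvents are contractions, so (5.13) holds for all $g\in\mathcal A$. By Proposition 5.6 and (5.13), both resolvents preserve $\mathcal A$.

These two statements extend to polynomials in the resolvents. By the spectral theorem and the Weierstrass theorem, they extend to continuous functions of the resolvents. Thus $e^{tL}$ preserves $\mathcal A$, and $\|e^{tL'}g-e^{tL}g\|\to0$ for $g\in\mathcal A$.

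By Proposition 5.5, each $g\in\mathcal A$ is approximated by sequences for which $T\mathcal D$ is bounded. Its spectral measures for $-L'$ are therefore tight. If $n/T\to t$, the functions $s\mapsto(1-s/T)^n$ are bounded by $1$ in modulus on the spectrum, and converge locally uniformly to $e^{-ts}$. Hence
$$\|P^ng-e^{tL}g\|\to0\qquad(g\in\mathcal A).$$

The space $\mathcal A$ is stable under multiplication by cylindrical sequences. By the Markov property and induction on the number of times, the Fourier coefficients of $\phi^N(\lfloor tT\rfloor)$ and of the stationary solution of (4.1) have the same limiting finite dimensional distributions. By Fact 6, these are the distributions of $\Phi$.

**5.8. Tightness.** We use the forward–backward martingale decomposition, in the discrete form of [NPSS06]. Given $F$, put $F_k=F(\phi^N(k))$. Then
$$F_{k+1}-F_{k-1}=\big(F_{k+1}-(PF)_k\big)-\big(F_{k-1}-(PF)_k\big).$$
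The two brackets are stationary martingale differences, forward and backward in time respectively. After summation, $2(F_n-F_0)$ is a difference of two martingales plus two single increments. Doob's inequality gives
$$\mathbb E\max_{k\le n}F_k^2\lesssim\|F\|^2+n\,\mathcal D(F).\tag{5.14}$$

Suppose in addition that $T(F_1-F_0)^2$ is uniformly integrable. Then the linear interpolation of $k/T\mapsto F_k-F_0$ is tight. To see this, truncate the martingale differences at a large multiple of $T^{-1/2}$ and recentre them. Burkholder's fourth moment inequality handles the bounded part, and Doob's inequality handles the rest. By (5.6) and Lemma 5.3, this criterion applies to $F=\langle\phi^\sharp,e_i\rangle$ for each fixed $i$.

It remains to control $D_i=\langle\phi-\phi^\sharp,e_i\rangle$. Let $F=(|D_i|-\delta)_+$ with $\delta>0$. Reversibility and (5.6) give, uniformly in $i$,
$$T\mathcal D(F)\le T\,\mathbb E\big[\alpha\,(D_i(\phi')-D_i(\phi))^2\,1_{|D_i(\phi)|>\delta}\big]\lesssim(\log N)\,\mathbb P(|D_i|>\delta)+\mathbb E\big[\zeta_{e_i}^21_{|D_i|>\delta}\big]+o(1).\tag{5.15}$$

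Fix $i$ and let $J=\langle\nabla H,e_i\rangle$. Integration by parts gives $\mathbb EJ^4=3\,\mathbb E[J^2\langle e_i,\nabla^2H\,e_i\rangle]$. By Lemma 5.1(1) and the Cauchy–Schwarz inequality, $\mathbb EJ^4\lesssim\log^2N$. Hence $\mathbb ED_i^4\lesssim(\log N)^{-2}$, and the right side of (5.15) tends to $0$.

By (5.14), the maximum of $|D_i|$ over $O(T)$ steps tends to $0$ in probability. Each Fourier coefficient of $z^N$ is therefore tight in $\mathcal C([0,t_1];\mathbb R)$.

Finally, for $\delta=1$ the right side of (5.15) is bounded uniformly in $i$ and $N$, by (5.6). Applying (5.14) to this $F$ and to $\langle\phi^\sharp,e_i\rangle$ gives
$$\sup_{i,N}\;\mathbb E\sup_{t\le t_1}\langle z^N(t),e_i\rangle^2<\infty.$$
Since $\sum_{k\in\mathbb Z^3}(1+|k|^2)^{-2}<\infty$, the sequence $z^N$ is tight in $\mathcal C([0,t_1];H^{-2}(\mathbb T^3))$. As $Nb=h(\ell)T$, Section 5.7 identifies its limit as $\Phi(h(\ell)\,\cdot)$. This proves Theorem 4.2. ∎
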